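# Signed directed acyclic graphs for dichotomized exposures

Claude

*Autonomous unpublished manuscript*

**Summary.** When all unblocked back-door paths are of positive sign, the crude analysis of a binary exposure cannot understate its effect. This rule fails for an exposure that has been made binary by dichotomization, and we determine by how much. Suppose that the effect of the exposure is positive and that the unblocked back-door paths originate at $n$ distinct nodes. Then the causal risk in the upper exposure group is at most $n+1$ times the crude risk. The constant is exact for every such graph, and it is approached by models in which the two groups have equal crude risks. The proof rests on a new decoupling inequality for monotone functions of independent variables. We also find the largest dose-response curve compatible with data on a binary outcome, the number of common causes needed to attain it, and the worst bias when the effect of the exposure is negative or unsigned.

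*Keywords:* Bias; Confounding; Decoupling; Dichotomization; Directed acyclic graphs; Monotonic effects.

## 1. Introduction

Signs on the edges of a graph have been used to propagate qualitative influences (Wellman, 1990), and monotonicity assumptions have been used to find the direction of confounding bias (VanderWeele, 2008) and to study its amplification (Ding et al., 2017). VanderWeele and Robins (2010) showed that if an exposure $A$ is binary and all unblocked back-door paths to an outcome $Y$ are positive, then $E(Y\mid A=1)$ is at least the mean of $Y$ under an intervention setting $A=1$. We call this the sign rule. They showed by example that it fails at the intermediate levels of a non-binary exposure, and suggested that such an exposure be dichotomized before the rule is applied. (We follow the manuscript version of their paper, in which these are Theorem 5, Example 5 and the paragraph after it.)

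This paper asks how much of an effect positive confounding can hide once the exposure has been dichotomized. The answer turns out to be a number that can be read from the graph.

The closest earlier work is that of Jiang et al. (2014). They bounded causal effects of an ordinal exposure under monotone confounding, and showed that with more than two levels this assumption does not imply the monotone treatment selection of Manski and Pepper (2000). Bounds of that kind do not depend on how many confounders there are. We will see that without this information no constant bounds the ratio of the causal to the crude risk.

We first fix terminology. On a causal directed acyclic graph $G$, each variable is a function of its parents and of an error term, and the error terms are independent (Pearl, 1995). Each variable takes values in a closed subset of the real line, and all functions are Borel. An edge $V\to W$ is positive if $V$ has a weak positive monotonic effect on $W$, that is, if $pr(W\ge w\mid pa_W)$ is non-decreasing in $V$ for all $w$ and all values of the other parents. Negative edges are defined likewise. A path has the product of the signs of its edges, and has no sign if one of its edges has none.

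A *model on $G$* is any system of structural equations that obeys the signs. Unsigned edges are unrestricted, and an edge is allowed to carry no effect. Throughout, $A$ is an ancestor of $Y$, and we discard all nodes other than $Y$ and its ancestors. We use two conditions.

**(C1)** Every unblocked back-door path $A\leftarrow\cdots\leftarrow C\to\cdots\to Y$ is positive.

**(C2)** Every directed path from $A$ to $Y$ is positive.

Write $Y_a$ for the outcome when $A$ is set to $a$, and let $m(a)=E(Y_a)$. For a cut-off $t$, define

$$S_1=E(Y\mid A\ge t),\qquad \theta_1=E\{m(A)\mid A\ge t\},$$

and define $S_0$ and $\theta_0$ in the same way from $\{A<t\}$. Conditioning events are always assumed to have positive probability. The quantity $\theta_1$ is the mean outcome in a trial that gives everyone an exposure drawn at random from those seen in the upper group. This is a standard meaning of an intervention on a dichotomized exposure (Stitelman et al., 2010; Lee et al., 2024); Remark 2 considers another. The sign rule would assert that $\theta_1\le S_1$ and $\theta_0\ge S_0$.

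*Example 1.* Let $C_1,\dots,C_4$ and $X$ be independent fair binary variables. If $X=0$, let $A=0$. If $X=1$, let $A$ be the first $i$ with $C_i=0$, or 5 if there is none. Let $Y_a=\prod_{i\ge a}C_i$, an empty product being 1. Every effect in this model is positive for every individual. The observed outcome is $Y=C_1C_2C_3C_4$, so with $t=1$ we have $S_1=S_0=1/16$. However, $\theta_0=1/16$ and $\theta_1=3/16$. Exposure triples the risk, yet the exposed and the unexposed have the same crude risk.

Section 2 identifies the relevant feature of the graph, and Section 3 gives the main bound and its exactness. Section 4 considers what can be said when the graph is unknown, and Section 5 removes (C2). Section 6 concludes. Proofs are in the Appendix.

## 2. Forks and signed paths

*Definition 1 (Fork).* A node $C$ other than $A$ and $Y$ is a fork if there are directed paths from $C$ to $A$ and from $C$ to $Y$ that share only $C$. We write $n$ for the number of forks.

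The forks are thus the nodes at which unblocked back-door paths originate. Let $H$ be the graph obtained from $G$ by deleting the edges out of $A$. Our first result is purely graphical. Its first part is a form of the directed $s$–$t$ numbering of Cheriyan and Reif (1994).

*Theorem 1.* (i) The nodes can be given positions $\lambda(v)\in[0,1]$ such that $A$ has position 0, the descendants of $A$ have position 1, and the forks have distinct positions in $(0,1)$. Moreover, each fork has a directed path in $H$ to $A$ along which $\lambda$ is non-increasing, and one to $Y$ along which $\lambda$ is non-decreasing.

(ii) Under (C1), some nodes other than $A$ and $Y$ can be replaced by their negations so that every edge on a directed path in $H$ from a fork is positive. If (C2) also holds, every edge on a directed path from $A$ can be made positive at the same time.

It follows that each fork contributes one real variable to the confounding, whatever the rest of the graph may be.

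*Lemma 1.* Under (C1), there are independent $U_1,\dots,U_n,\xi,\eta$, with the $U_i$ uniform on $(0,1)$, and functions $\alpha(u,\xi)$ and $f(a,u,\eta)$ non-decreasing in $u$, such that the equations

$$A=\alpha(U,\xi),\qquad Y_a=f(a,U,\eta),\qquad Y=Y_A$$

reproduce the law of $(A,Y)$ and the law of each $Y_a$. If (C2) also holds, $f$ is non-decreasing in $a$.

## 3. Forks and the size of the bias

Marica and Schönheim (1969) showed that a finite family of sets has at least as many differences as members. We need a variant in which the family is ordered and only differences taken in one direction are available. A *down-set* is a family of sets closed under taking subsets.

*Lemma 2.* Let $e_1,\dots,e_N$ be distinct subsets of $\{1,\dots,n\}$, and let $\Delta$ be a down-set containing $e_i\setminus e_j$ whenever $i\le j$. Then $N\le(n+1)|\Delta|$.

Lemma 2 yields a decoupling inequality, that is, a comparison between a function of dependent variables and the same function of independent copies (de la Peña and Giné, 1999). We know of no earlier statement of this one.

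*Lemma 3.* Let $U$ have $n$ independent real components, and let $U'$ be an independent copy. Let $\alpha(u)$ be real-valued and non-decreasing, and let $f(a,u)$ be non-negative and non-decreasing in $a$ and $u$. Then

$$E f\{\alpha(U'),U\}\le(n+1)\,E f\{\alpha(U),U\}.$$

*Remark 1.* Replacing both copies by their componentwise maximum gives the constant $2^n$. The improvement to $n+1$ comes from the fact that $\alpha$ is real-valued. As a special case, if $X$ and $Z$ are non-decreasing functions of $n$ independent variables and $X'$ is an independent copy of $X$, then $pr(X'+Z>z)\le(n+1)\,pr(X+Z>z)$ for all $z$.

We can now state the main results.

*Theorem 2.* Suppose that (C1) and (C2) hold. If $Y$ is non-negative, then for every cut-off

$$\theta_1\le(n+1)S_1 .$$

If $Y$ is at most 1, then $1-\theta_0\le(n+1)(1-S_0)$.

*Corollary.* Suppose that (C1) and (C2) hold, $Y$ is non-negative and $S_0>0$. If the lower group consists of a single exposure level, then $\theta_1/\theta_0\le(n+1)S_1/S_0$.

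Thus, when any exposure is compared with none, the causal risk ratio is at most $n+1$ times the crude risk ratio. The exposure and the confounders may be discrete or continuous, and no limit is placed on the strength of any effect.

*Theorem 3.* Let $G$ be any signed graph satisfying (C1) and (C2), and let $0<p<1$. There is a model on $G$ in which $Y$ is binary, $A$ takes $n+2$ values and, when the lowest value is compared with the rest,

$$S_1=S_0=\theta_0=p^n,\qquad \theta_1=\{1+n(1-p)\}\,p^n .$$

In this model every signed effect is monotonic for every individual. Consequently the supremum of $\theta_1/S_1$ over models on $G$ with non-negative outcome is exactly $n+1$.

*Example 2.* Let $A\to Y$ be present and let all edges be positive. First suppose that $C_1,\dots,C_r$ are the parents of $W$, and that the only other edges are $W\to A$ and $W\to Y$. Then $W$ is the only fork, and the exact constant is 2.

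Now suppose instead that each $C_i$ is a parent of both $A$ and $W$, and that the only other edge is $W\to Y$. Control for $W$ alone again removes all confounding. But there are now $r$ forks, and the exact constant is $r+1$. The constant is therefore not determined by the size of a sufficient adjustment set.

*Remark 2.* One might instead take as the target the quantity $E\{E(Y\mid A\ge t,C)\}$, which standardizes over the unmeasured confounders $C$. The sign rule fails for this target too, and no constant repairs it. Let $C$ be a fair binary variable. Let $A=2$ with probability $\delta$, independently of $C$, and let $A=C$ otherwise. With $Y=1(A=2)$ and $t=1$, the standardized quantity is $(1+\delta)/2$, whereas $S_1=2\delta/(1+\delta)$.

*Remark 3.* Let $X$ be a set of measured non-descendants of $A$ that contains all of its own ancestors. Given $X=x$, the other variables follow a model on the graph with $X$ deleted. If that graph satisfies (C1) and (C2), Theorem 2 applies within strata and may be averaged over them. Only the forks of the smaller graph are then counted.

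## 4. Monotonic effects and the dose-response curve

A researcher may accept (C1) and (C2) without knowing $n$. The starting point is then the following bound at a single exposure level. Bounds of this type are due to Jiang et al. (2014), and we prove it only for completeness.

*Lemma 4.* If (C1) and (C2) hold and $0\le Y\le1$, then $E(Y\mid A\le a)\le m(a)\le E(Y\mid A\ge a)$.

*Theorem 4.* Under the same conditions,

$$\theta_1\le S_1\{1+\log(1/S_1)\},$$

where the right side is 0 if $S_1=0$. In particular, $\theta_1-S_1\le1/e$. If the upper group contains $k\ge2$ exposure levels, then

$$\theta_1\le S_1\{1+(k-1)(1-S_1^{1/(k-1)})\}.$$

By Theorem 3 with $n=k-1$, the second bound is attained for every $S_1\in(0,1)$. Letting $k$ grow shows that the first cannot be improved.

Can the upper bounds of Lemma 4 be reached at all exposure levels by one model? They can, after the obvious correction for monotonicity, provided that the graph has enough forks.

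Let $Y$ be binary, let $A$ take each of the values $1,\dots,k$ with positive probability, and put

$$\mu_a=E(Y\mid A\ge a),\qquad \bar m(a)=\min_{b\ge a}\mu_b .$$

Under (C1) and (C2) the curve $m$ is non-decreasing, so Lemma 4 gives $m\le\bar m$. For $a\ge2$ it also gives $\mu_a\ge m(a)\ge m(a-1)\ge E(Y\mid A<a)$, so that $\mu_a\ge\mu_1$.

*Theorem 5.* Every such law of $(A,Y)$ with $\mu_a\ge\mu_1$ for all $a$ arises from a model with $m=\bar m$, on a graph that satisfies (C1) and (C2) and has at most $k-1$ forks. For each $k\ge2$ there is a law for which fewer than $k-1$ forks do not suffice.

Hence, when the graph is unknown, $\sum_a g_a\bar m(a)$ is the sharp upper bound on the risk in a trial that assigns level $a$ with probability $g_a$. A single model attains this bound for all $g$. Sharp lower bounds follow on reversing the order of every variable.

## 5. Exposures with a negative or unsigned effect

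The sign rule for a binary exposure does not require (C2). Without (C2), no multiplicative bound survives dichotomization, and the additive bias is governed by a different feature of the graph.

*Definition 2 (Width).* The width $\kappa$ is the largest number of directed paths in $H$ from forks to $Y$ that pairwise share only $Y$.

Both graphs in Example 2 have width 1.

*Theorem 6.* Suppose that (C1) holds, that $n\ge1$, and that the edge $A\to Y$ is the only directed path from $A$ to $Y$. Consider the supremum of $\theta_1-S_1$ over all cut-offs and all models on $G$ with $0\le Y\le1$. It equals $1/2$ if the edge is negative, and $1-2^{-\kappa}$ if the edge is unsigned. Both values are approached by models with $S_1=0$.

## 6. Discussion

After dichotomization, the signs on a graph no longer determine the direction of the bias, but they still limit its size. The limit depends on the number of sources of confounding. This bears on the habit of drawing one node to stand for all unmeasured confounders. Once that node is ordered and its edges are signed, the graph asserts under (C1) and (C2) that $\theta_1\le2S_1$. Example 1 shows that this can be false even when every actual confounder has the stated signs.

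We have not determined the best bound on $\theta_1$ when $n$ and $S_1$ are both given. In particular, under (C1) and (C2), Theorems 3 and 4 place the largest additive bias for $0\le Y\le 1$ only between $\{n/(n+1)\}^{n+1}$ and $1/e$.

## Appendix A

We use the following correlation inequality (Esary et al., 1967): if $g$ and $h$ are non-negative, non-decreasing functions of independent real random variables, then $E(gh)\ge E(g)E(h)$.

### A.1. Proof of theorem 1

Parents, children and paths are taken in $H$. The only nodes without children are $A$ and $Y$.

(i) Set $\lambda(A)=0$ and $\lambda(Y)=1$, and call these two nodes *leaders*. Treat the other nodes in an order that puts children before parents. If all children of $v$ have the same position, give $v$ that position. Otherwise give $v$ an unused position strictly between the least and the greatest position of its children, and call $v$ a leader.

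Call the set of nodes with a given position a *class*. Each class has one leader, and a non-leader has all its children in its own class. Every maximal directed path from a non-leader therefore stays in the class until it reaches the leader. In particular, a non-leader is not a fork.

From a leader $C\ne A,Y$, move to a child of smaller position, continue to the leader of that child's class, and repeat. This gives a path to $A$ along which $\lambda$ is non-increasing. Using larger positions gives a path to $Y$ along which $\lambda$ is non-decreasing. The two paths share only $C$. Thus the forks are exactly the leaders other than $A$ and $Y$. Every node of position less than 1 has a directed path to $A$, so the descendants of $A$ in $G$ have position 1.

(ii) We claim that all maximal directed paths from a leader $C$ have a common sign $\sigma(C)$, with $\sigma(A)=\sigma(Y)=+1$. Assume this for the leaders treated before the fork $C$.

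Call a directed path from $C$ a *link* if it stops at the first leader after $C$. Apart from $C$, a link lies in the class of its last node. Let $P$ and $P'$ be links ending at leaders $D$ and $D'$ with $\lambda(D)<\lambda(D')$. Extend $P$ to $A$ with $\lambda$ non-increasing, and extend $P'$ to $Y$ with $\lambda$ non-decreasing. The extended paths share only $C$, so they form an unblocked back-door path. By (C1), both links have signs, and

$$\mathrm{sign}(P)\,\sigma(D)=\mathrm{sign}(P')\,\sigma(D').$$

The links from $C$ end at two or more different leaders, so this product is the same for all links. This proves the claim.

If $v$ is reachable from a fork, prefixing a fixed path from that fork shows that all maximal paths from $v$ have a common sign $\sigma(v)$. Under (C2) the same holds for the descendants of $A$ in $G$. Each edge $v\to w$ named in (ii) then has sign $\sigma(v)\sigma(w)$. It becomes positive when every such node $v$ is replaced by $\sigma(v)v$. ∎

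### A.2. Proof of lemma 1

Make the negations of Theorem 1. Replace each structural equation by the conditional quantile function of the node given its parents, evaluated at a uniform error term. The conditional laws are unchanged, and hence so are the laws of $(A,Y)$ and of each $Y_a$. Each equation is now monotone in each signed parent, in the direction of the sign.

An edge of $G$ between different classes either leaves a fork, or leaves $A$ and enters the class of $Y$. Substitution within classes therefore gives the following representations.

- Each fork is a function of the forks that are its ancestors and of the error terms of its own class.
- $A$ is a function of the forks and of the error terms $\xi$ of its class.
- $Y_a$ is a function of $a$, the forks and the error terms $\eta$ of the class of $Y$.

By Theorem 1(ii), these functions are non-decreasing in the forks, and under (C2) the last is non-decreasing in $a$.

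The vector of forks is independent of $(\xi,\eta)$. List the forks with ancestors first. Each is stochastically non-decreasing in its predecessors, so successive conditional quantile functions express the vector, in law, as a non-decreasing function of $n$ independent uniform variables. ∎

### A.3. Proof of lemma 2

There are $n+1$ possible sizes of a set. It therefore suffices to prove $N\le|\Delta|$ when all the $e_i$ have the same size. We use the triangular matrix method of extremal set theory (Babai and Frankl, 1992). For $d\in\Delta$, put

$$P_{id}=(-1)^{|d|}1(d\subseteq e_i),\qquad Q_{dj}=1(d\cap e_j=\emptyset).$$

If $i\le j$, every subset of $e_i\setminus e_j$ lies in $\Delta$, and so

$$(PQ)_{ij}=\sum_{d\subseteq e_i\setminus e_j}(-1)^{|d|}=1(e_i\subseteq e_j)=1(i=j).$$

The $N\times N$ matrix $PQ$ is thus triangular with unit diagonal. Its rank $N$ is at most the number $|\Delta|$ of columns of $P$. ∎

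### A.4. Proof of lemma 3

Since $f=\int_0^\infty1(f>s)\,ds$, we may assume that $f$ takes only the values 0 and 1. We reduce to a finite problem by exchanging coordinates between the two copies, a device familiar from van den Berg and Fiebig (1987).

For $e\subseteq\{1,\dots,n\}$, let $U^e$ have $i$th component $\max(U_i,U_i')$ if $i\in e$, and $\min(U_i,U_i')$ otherwise. Write $\bar e$ for the complement of $e$. If $e$ is chosen uniformly and independently of $(U,U')$, then $(U^e,U^{\bar e})$ has the law of $(U',U)$.

Fix $U$ and $U'$, and abbreviate $\alpha(U^e)$ to $\alpha(e)$ and $f(a,U^e)$ to $f(a,e)$. It suffices to show that $|\mathcal F|\le(n+1)|\Delta|$, where

$$\mathcal F=\{e: f(\alpha(e),\bar e)=1\},\qquad \Delta=\{d: f(\alpha(\bar d),\bar d)=1\}.$$

By monotonicity, $\Delta$ is a down-set. List $\mathcal F$ as $e_1,\dots,e_N$ with $\alpha(e_1)\le\dots\le\alpha(e_N)$. For $i\le j$, put $z=\bar e_i\cup e_j$. Then $\alpha(z)\ge\alpha(e_j)\ge\alpha(e_i)$ and $z\supseteq\bar e_i$, so

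$$f(\alpha(z),z)\ge f(\alpha(e_i),\bar e_i)=1 .$$

Hence $e_i\setminus e_j=\bar z\in\Delta$, and Lemma 2 applies. ∎

### A.5. Proof of theorem 2 and its corollary

Use Lemma 1, and let $A'=\alpha(U',\xi)$, where $U'$ is a copy of $U$ independent of everything else. Then $A'$ has the law of $A$ and is independent of $(U,\eta)$. Given $(\xi,\eta)$, apply Lemma 3 to $1(a\ge t)f(a,u,\eta)$. Taking expectations gives

$$E\{1(A'\ge t)\,m(A')\}\le(n+1)E\{1(A\ge t)\,Y\}.$$

Division by $pr(A\ge t)$ gives the first inequality. For the second, apply the same argument to $1(a<t)\{1-f(a,u,\eta)\}$ after reversing the order of $a$ and of each $u_i$.

For the corollary, if the lower group is the single level $a_0$, then $\theta_0=m(a_0)\ge S_0$ by the argument of A.7, applied to each indicator $1(Y>y)$ and integrated over $y\ge0$. ∎

### A.6. Proof of theorem 3

Make the negations of Theorem 1; they can be undone at the end. Let the positions of the forks be $\lambda_1<\dots<\lambda_n$. Let $M$ be the set of descendants of $A$, which includes $Y$ but not $A$. Let $D$ consist of the forks and the nodes reachable from them in $H$, excluding $A$ and $M$. All nodes outside $D\cup M\cup\{A\}$ are held constant.

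Through its error term, each fork *fails* with probability $1-p$, independently of the others. Write $X_v$ for the value of node $v$, and define

$$b_v=\min\{X_w+|\lambda(w)-\lambda(v)| : w\in D\text{ is a parent of }v\},$$

with $\min\emptyset=\infty$. For $v\in M$, let $a_v$ be the least value among the parents of $v$ in $M\cup\{A\}$. The structural equations are as follows.

- For $v\in D$, set $X_v=0$ if $v$ is a failed fork, and $X_v=\min(2,b_v)$ otherwise.
- Toss a fair coin. On heads, set $A=\min(2,b_A)$. On tails, set $A=a_0$, where $a_0=\lambda_1/2$, or $a_0=1/2$ if $n=0$.
- For $v\in M\setminus\{Y\}$, set $X_v=a_v\,1(a_v+b_v>1)$.
- Set $Y=1(a_Y>0,\ a_Y+b_Y>1)$.

The variables so defined are non-negative, and every equation is non-decreasing in every parent.

Give the edge $w\to v$ the length $|\lambda(w)-\lambda(v)|$. By induction, for $v\in D$ the value $X_v$ is the length of a shortest directed path to $v$ from a failed fork, truncated at 2. A path from a fork $C$ to $A$ has length at least $\lambda(C)$, and a path from $C$ to $M$ has length at least $1-\lambda(C)$. By Theorem 1(i) both lengths are attained, the second by stopping the path to $Y$ when it first enters $M$.

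It follows that on heads $A$ is the least position of a failed fork, or 2 if none fails. Likewise $\min_{v\in M}b_v$ is one minus the greatest position of a failed fork, and is at least 2 if none fails.

When $A$ is set to $a>0$, each node of $M\setminus\{Y\}$ takes the value $a$ or 0, and a zero is passed on to $Y$. Thus $Y_a=1$ exactly when $a+b_v>1$ for all $v\in M$. Equivalently, $Y_a=1$ exactly when no fork of position at least $a$ fails.

On either side of the coin, therefore, $Y=1$ exactly when no fork fails. This gives $S_1=S_0=\theta_0=p^n$. Finally,

$$\theta_1=\sum_{i=1}^n p^{i-1}(1-p)\,p^{\,n-i+1}+p^n=\{1+n(1-p)\}p^n .$$

Letting $p\to0$ and using Theorem 2 gives the supremum. ∎

### A.7. Proof of lemma 4

In Lemma 1, given $(\xi,\eta)$, both $Y_a$ and $1(A\ge s)$ are non-decreasing in $U$. The first does not involve $\xi$ and the second does not involve $\eta$. The correlation inequality therefore gives

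$$m(a)\le E(Y_a\mid A\ge s)\quad\text{for all } a \text{ and } s. \tag{1}$$

This uses only (C1). Under (C2) we have $Y_a\le Y$ on $\{A\ge a\}$, and taking $s=a$ gives the upper bound. The lower bound is symmetric. ∎

### A.8. Proof of theorem 4

Write $s=S_1$ and $q(a)=pr(A\ge a\mid A\ge t)$. For $a\ge t$ with $q(a)>0$, Lemma 4 gives $m(a)\le\min\{1,s/q(a)\}$. We may assume $s>0$. Since $pr\{q(A)\le x\mid A\ge t\}\le x$,

$$\theta_1\le\int_0^1\min(1,s/x)\,dx=s\{1+\log(1/s)\}.$$

With $k$ levels, let $1=q_1>\dots>q_k$ be the values of $q$, and put $r_j=\max(q_j,s)$. The contribution of level $j<k$ to $\theta_1$ is at most

$$(q_j-q_{j+1})\min(1,s/q_j)\le s(1-r_{j+1}/r_j)+\min(q_j,s)-\min(q_{j+1},s).$$

This is an equality unless $q_j>s>q_{j+1}$, and in that case it follows by splitting $q_j-q_{j+1}$ at $s$. The top level contributes at most $\min(q_k,s)$. Summing gives

$$\theta_1\le s+s\sum_{j<k}(1-r_{j+1}/r_j).$$

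The $k-1$ ratios have product $r_k\ge s$, so their mean is at least $s^{1/(k-1)}$. ∎

### A.9. Proof of theorem 5

If $\mu_1=0$, take every $Y_a=0$. Otherwise we construct, by induction on the number of levels, an exposure $A$ and binary variables $Y_1\le\dots\le Y_k$. They will be non-decreasing functions of independent variables, and will satisfy three conditions: $Y_A=Y_1$; the pair $(A,Y_A)$ has the given law $P$; and $E(Y_a)=\bar m(a)$. With one level, let $Y_1$ be a Bernoulli variable $B$ of mean $\mu_1$.

For $k\ge2$, choose $s\in\{2,\dots,k\}$ minimizing $\mu_s$, and put $\gamma=\mu_1/\mu_s\le1$. Then

$$P(A\ge2,Y=0)=P(A\ge2,Y=1)(1/\mu_2-1)\le\mu_1(1/\mu_s-1)=\gamma-\mu_1 ,$$

so $P(A=1,Y=0)\ge1-\gamma$. Hence $P$ is a mixture of the point mass at $(1,0)$, with weight $1-\gamma$, and a law $P'$ under which $Y$ has mean $\mu_s$.

For $a\ge2$, the laws $P$ and $P'$ agree conditionally on $A\ge a$. Under $P'$, the mean of $Y$ is therefore $\mu_s$ on $\{A\ge s\}$, and hence also on $\{A<s\}$. It is at least $\mu_s$ on $\{a\le A<s\}$ for $2\le a<s$. So under $P'(\cdot\mid A<s)$, the variable $A$ is stochastically non-decreasing in $Y$.

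Conditional quantiles now give a non-decreasing function $h$, with values in $\{1,\dots,s-1\}$, such that $(h(Z,\zeta),Z)$ has law $P'(\cdot\mid A<s)$ whenever $Z$ is Bernoulli with mean $\mu_s$ and $\zeta$ is an independent uniform variable. If $\mu_s=1$, let $h$ ignore its first argument. If $P'(A<s)=0$, take $h=1$.

Let $A^\circ,Y^\circ_s,\dots,Y^\circ_k$ be the construction for $P(\cdot\mid A\ge s)$, which satisfies the hypothesis by the choice of $s$. Independently, let $\zeta$ be uniform, and let $V$ take the values $0,1,2$ with probabilities $1-\gamma$, $\gamma P'(A<s)$ and $\gamma P'(A\ge s)$. Define

$$A=\begin{cases}1,&V=0,\\ h(Y_s^\circ,\zeta),&V=1,\\ A^\circ,&V=2,\end{cases}\qquad Y_1=Y_s^\circ\,1(V\ge1),\qquad Y_a=Y^\circ_{\max(a,s)}\quad(a\ge2).$$

These functions are non-decreasing, and $Y_A=Y_1$ for each value of $V$. The pair $(A,Y_A)$ has law $P$. The mean of $Y_a$ is $\gamma\mu_s=\mu_1$ for $a=1$, is $\mu_s$ for $2\le a\le s$, and is $\bar m(a)$ for $a>s$. This completes the induction.

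Make the independent variables that enter both $A$ and $(Y_1,\dots,Y_k)$ into parentless nodes with positive edges to $A$ and $Y$. Absorb the others into the two error terms, and add a positive edge $A\to Y$. The forks are among $B$ and the variables $V$, of which there is one for each step. If there are at most $k-2$ steps, there are at most $k-1$ forks. If there are $k-1$ steps, each removes one level, so every $h$ is constant and $B$ does not enter $A$. Again there are at most $k-1$ forks.

For the last assertion, let $pr(A\ge a)=p^{a-1}$ and $Y=1(A=k)$, where $0<p<1/(k-1)$. Then $\bar m(a)=p^{k-a}$, and

$$E\{\bar m(A)\}/E(Y)=k-(k-1)p>k-1 .$$

Theorem 2 with $t=1$ shows that $m=\bar m$ requires $n\ge k-1$. ∎

### A.10. Proof of theorem 6

Make the negations of Theorem 1. For the upper bounds, use the representation built in A.2.

*Upper bound for a negative edge.* Here $f$ is non-increasing in $a$. Let $A'$ be a copy of $A$ independent of $(U,\xi,\eta)$. By (1) with $s=t$,

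$$\theta_1-S_1\le E(Y_{A'}-Y_A\mid A\ge t,A'\ge t)\le pr(A'<A\mid A\ge t,A'\ge t)\le 1/2 .$$

*Upper bound for an unsigned edge.* Fix paths $P_1,\dots,P_\kappa$ as in Definition 2. By Menger's theorem there are nodes $W_1,\dots,W_\kappa$ other than $Y$, with $W_j$ on $P_j$, that together meet every directed path in $H$ from a fork to $Y$. If $W_j$ is in the class of a fork, replace it by that fork, which lies on every path from $W_j$ to $Y$. Each $W_j$ is now a fork, or a non-descendant of $A$ in the class of $Y$. Hence $W_j=w_j(U,\eta)$, with $w_j$ non-decreasing in $U$.

Let $R$ be the set of nodes, including $Y$, that have a directed path in $H$ to $Y$ avoiding all the $W_j$. It contains no fork, and so lies in the class of $Y$. The parents in $H$ of its members belong to $R$ or are among the $W_j$. Substitution gives

$$f(a,u,\eta)=g\{a,w(u,\eta),\eta\},$$

where $g$ is non-decreasing in $w$ by Theorem 1(ii).

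Let $A'=\alpha(U',\xi)$ as in A.5. Then

$$\theta_1-S_1=E\{f(A',U,\eta)-f(A',U',\eta)\mid A'\ge t\}.$$

The integrand is at most 1, and is at most 0 on the event $\Omega=\bigcap_j\{w_j(U,\eta)\le w_j(U',\eta)\}$. Given $(\xi,\eta)$, each of these $\kappa$ events has probability at least $1/2$ by symmetry. Their indicators, and that of $\{A'\ge t\}$, are non-decreasing in $(-U,U')$. Repeated use of the correlation inequality gives $pr(\Omega\mid A'\ge t)\ge2^{-\kappa}$, which proves the bound.

*Sharpness.* Let $Z_1,\dots,Z_\kappa$ be independent and uniform on $\{0,\dots,N-1\}$. Hold constant the nodes that are neither forks nor reachable from forks. Give the remaining nodes other than $Y$ linear equations without intercepts, with error $Z_j$ at the first node of $P_j$ and no other errors. Give the edges of the $P_j$ the coefficient 1, and give the other edges among these nodes small, positive, algebraically independent coefficients. If these are small enough, the last node $L_j$ before $Y$ on $P_j$ satisfies $\lfloor L_j\rfloor=Z_j$.

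We have $A=\sum_jc_jZ_j$, where $c_j$ is a non-empty sum of monomials in the small coefficients, one for each directed path from the first node of $P_j$ to $A$. In each monomial of $c_j$, the earliest edge has its tail on $P_j$. Different $c_j$ therefore share no monomial, and so they are linearly independent over the rationals. Consequently $A$ determines $Z$; write $Z=z(A)$.

For each attainable value $a$, let $Y_a=0$ if $\lfloor L_j\rfloor\le z_j(a)$ for all $j$, and let $Y_a=1$ otherwise. For other $a$, let $Y_a=0$. This equation is non-decreasing in every $L_j$, and the observed outcome is always 0. Let $t$ be the second smallest value of $A$, so that $pr(A\ge t)=1-N^{-\kappa}$. Since

$$E\{m(A)\}=1-\{(N+1)/(2N)\}^\kappa ,$$

we have $S_1=0$ and $\theta_1\to1-2^{-\kappa}$ as $N\to\infty$.

For a negative edge, use $P_1$ alone and take $Y_a=1(\lfloor L_1\rfloor>a/c_1)$. This is non-increasing in $a$, and gives $S_1=0$ and $\theta_1\to1/2$. ∎

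## References

- Babai, L. and Frankl, P. (1992). *Linear Algebra Methods in Combinatorics*. Lecture notes, University of Chicago.
- van den Berg, J. and Fiebig, U. (1987). On a combinatorial conjecture concerning disjoint occurrences of events. *Ann. Probab.* **15**, 354-374.
- Cheriyan, J. and Reif, J. H. (1994). Directed s–t numberings, rubber bands, and testing digraph k-vertex connectivity. *Combinatorica* **14**, 435-451.
- Ding, P., VanderWeele, T. J. and Robins, J. M. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika* **104**, 291-302.
- Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38**, 1466-1474.
- Jiang, Z., Chiba, Y. and VanderWeele, T. J. (2014). Monotone confounding, monotone treatment selection and monotone treatment response. *J. Causal Inference* **2**, 1-12.
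- Lee, K., Hubbard, A. and Schuler, A. (2024). Bridging binarization: causal inference with dichotomized continuous exposures. arXiv:2405.07109.
- Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica* **68**, 997-1010.
- Marica, J. and Schönheim, J. (1969). Differences of sets and a problem of Graham. *Canad. Math. Bull.* **12**, 635-637.
- Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* **82**, 669-688.
- de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. New York: Springer.
- Stitelman, O. M., Hubbard, A. E. and Jewell, N. P. (2010). The impact of coarsening the explanatory variable of interest in making causal inferences: implicit assumptions behind dichotomizing variables. Working paper, Division of Biostatistics, University of California, Berkeley.
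- VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. *Biometrics* **64**, 702-706.
- VanderWeele, T. J. and Robins, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc. B* **72**, 111-127.
- Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* **44**, 257-303.
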